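\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Regret}_S(T)}

\title{Adaptive Unbiased Client Sampling:\\ A Short Proof of the K-Vib Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), a server estimates the aggregate update of $N$ clients from a sample of expected size $K$. The K-Vib sampler of Zeng et al.\ learns the sampling probabilities online. Their main theorem bounds its normalized expected regret over $T$ rounds by $\tilde{\mathcal{O}}\big(N^{1/3}T^{2/3}/K^{4/3}\big)$. We give a short, self-contained proof for the same sampler with the same parameters. It consists of one tangent inequality, one integral and one second-moment recursion, and it needs neither a restricted simplex nor a concentration inequality. The proof covers adaptively chosen feedback and clients sampled with probability one. It also removes the logarithmic factors and the assumption that the feedback converges.
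\end{abstract}

\section{Introduction}

Cross-device FL trains a model $\bs{x}\in\mathbb{R}^d$ on data held by $N$ clients by solving
\begin{equation}
\min_{\bs{x}}\; f(\bs{x}):=\sum_{i=1}^N\lambda_i f_i(\bs{x}),
\end{equation}
where $f_i$ is the loss of client $i$ and the weights $\lambda_i\ge0$ sum to one. In round $t$ of a method such as \textsc{FedAvg} \citep{mcmahan2017}, client $i$ would return an update $\bs{g}_i^t$ if asked. The server asks only a random set $S^t$ of clients and reweights their answers to obtain an unbiased estimate of $\sum_i\lambda_i\bs{g}_i^t$. The probabilities that minimize the variance of this estimate depend on all $N$ updates \citep{horvath2019,chen2022}, so the server has to learn them from the updates it sees.

\citet{borsos2018} treated this problem with one sample per round. They ran follow-the-regularized-leader (FTRL) on importance-weighted feedback and obtained normalized regret $\tilde{\mathcal{O}}(N^{1/3}T^{2/3})$. \citet{zeng2025} extended the method to a budget of $K$ clients under the name K-Vib. Their main result (Theorem 5.2; we use the numbering of the arXiv version) is the bound $\tilde{\mathcal{O}}(N^{1/3}T^{2/3}/K^{4/3})$.

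Both papers take the same route, and we know of no shorter one in the literature. They restrict the probabilities to be at least some $p_{\min}$, bound the movement of consecutive FTRL iterates, and solve a constrained problem to price the restriction. This controls the pseudo-regret. To reach the expected regret, \citet{borsos2018} add an argument based on Freedman's inequality, which \citet{zeng2025} invoke. For $K>1$, the analysis must also follow which probabilities equal $p_{\min}$ or $1$ in each round.

\paragraph{Contributions}
We replace this route by a direct argument. The optimal cost is a convex function of the \emph{square roots} of the cumulative squared feedback (Lemma~\ref{lem:tangent}). We apply its tangent inequality along the sampler's estimates, and then once more to step from the last estimate to the truth. This leaves two error terms per client, and the same elementary sum bounds both. Consecutive probability vectors are never compared. The outcome is the K-Vib bound with constant $14$ and no logarithm (Theorem~\ref{thm:main}). Appendices~\ref{app:lemma} and~\ref{app:main} contain the entire proof, which uses no result from the cited papers.

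\section{Preliminaries}

We recall the setting of \citet{zeng2025} and state the only lemma that we need.

\begin{definition}[Feasible probabilities and cost]
For a communication budget $1\le K\le N$, let
\[
\Delta:=\Big\{\bs{p}\in(0,1]^N:\ \sum_{i=1}^N p_i=K\Big\}.
\]
The feedback of client $i$ in round $t$ is $\pi_t(i):=\lambda_i\|\bs{g}_i^t\|$, and the cost of $\bs{p}\in\Delta$ is $\ell_t(\bs{p}):=\sum_i\pi_t^2(i)/p_i$.
\end{definition}

If each client $i$ joins $S^t$ independently with probability $p_i$, the unbiased estimate $\sum_{i\in S^t}\lambda_i\bs{g}_i^t/p_i$ has variance $\ell_t(\bs{p})-\sum_i\pi_t^2(i)$. A difference of costs is therefore a difference of variances.

\paragraph{Optimal cost}
For $\bs{b}\in[0,\infty)^N$, define
\begin{equation}
\Phi(\bs{b}):=\inf_{\bs{r}\in\Delta}\sum_{i=1}^N\frac{b_i^2}{r_i}.
\end{equation}

\begin{lemma}[Tangent inequality]\label{lem:tangent}
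For $\bs{a}\in(0,\infty)^N$, the infimum defining $\Phi(\bs{a})$ is attained at a unique $\bs{p}\in\Delta$, and
\begin{align}
\frac{a_i}{p_i}&\le\max\Big\{a_i,\ \frac1K\sum_{j=1}^N a_j\Big\} &&\text{for all } i\in[N],\label{eq:slope}\\
\Phi(\bs{b})&\ge\Phi(\bs{a})+2\sum_{i=1}^N\frac{a_i}{p_i}(b_i-a_i) &&\text{for all } \bs{b}\in[0,\infty)^N.\label{eq:tangent}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:lemma}. The minimizer is the known optimal probability $p_i=\min\{1,a_i/c\}$, where $c$ makes the entries sum to $K$ \citep{horvath2019,chen2022}.

\section{Case Study on Saturation and Scale}

Two examples explain the form of our statements. Neither is used in the proof of the upper bound.

\begin{example}[Saturated clients]\label{ex:cap}
Let $K\ge2$ be an integer and $n=N-K+1$. Take $K-1$ entries of $\bs{a}$ equal to $1$ and the other $n$ equal to some $\delta\in(0,1/n)$. The optimal probability is $1$ on the first group and $1/n$ on the second, so the second group shares a budget of $1$ however large $K$ is.
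\end{example}

\begin{example}[Price of exploration]\label{ex:scale}
Let $N$ be even, $K\le N/2$ and $\theta\in(0,1]$. Give half of the clients feedback $G$ and the others feedback $0$. Moving the whole budget to the first half shows that $\inf_{\Delta}\ell_t\le(NG)^2/(4K)$. If $\bs{p}\in\Delta$ has all entries at least $\theta K/N$, the first half receives at most $K(1-\theta/2)$. By Cauchy--Schwarz,
\[
\ell_t(\bs{p})-\inf_{\Delta}\ell_t\ \ge\ \frac{(NG)^2}{4K}\Big(\frac{1}{1-\theta/2}-1\Big)\ \ge\ \frac{\theta(NG)^2}{8K}.
\]
\end{example}

\paragraph{The leftover budget can be small}
The intermediate bounds of \citet[Appendix D]{zeng2025} contain $1/\bar z$, where $\bar z$ is the least budget left, over all rounds, for the clients with probability strictly between $p_{\min}$ and $1$. These bounds give the factor $K^{-4/3}$ when $\bar z$ is of order $K$. Example~\ref{ex:cap} shows that a leftover budget can be much smaller. Inequality~\eqref{eq:slope} involves $K$ itself, so we never need to estimate $\bar z$.

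\paragraph{Regret is measured in units of $(NG)^2$}
If $G$ bounds the feedback, \citet{zeng2025} state their rate with the factor $(NG)^2$ suppressed; see the remark that closes their Appendix D.3. This agrees with the normalization of \citet{borsos2018}, since for $\lambda_i=1/N$ the number $NG$ is simply a bound on the update norms. We display the factor, and Example~\ref{ex:scale} shows that it must be present.

\section{Theory of the K-Vib Sampler}

\subsection{Client Sampling as an Online Problem}

Algorithm~\ref{alg:kvib} restates K-Vib. It keeps an importance-weighted total $\omega_t(i)$ of each client's squared feedback, takes the FTRL step, and mixes the result with uniform sampling.

\begin{algorithm}[ht]
\caption{K-Vib Sampler \citep{zeng2025}}
\label{alg:kvib}
\begin{algorithmic}[1]
\REQUIRE $N$, $K$, $T$, regularizer $\gamma>0$, mixing weight $\theta\in(0,1]$
\STATE Set $\omega_0(i)=0$ for all $i\in[N]$
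\FOR{$t=1,\dots,T$}
\STATE $\bs{p}^t=\arg\min_{\bs{p}\in\Delta}\sum_i(\gamma+\omega_{t-1}(i))/p_i$
\STATE $\tilde p_i^t=(1-\theta)p_i^t+\theta K/N$ for all $i\in[N]$
\STATE Draw $S^t$, including client $i$ with probability $\tilde p_i^t$
\STATE $\omega_t(i)=\omega_{t-1}(i)+y_t(i)$, where $y_t(i):=\mathbb{I}_{i\in S^t}\,\pi_t^2(i)/\tilde p_i^t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The static regret compares the sampler with the best fixed probability in hindsight:
\begin{equation}
\Reg:=\sum_{t=1}^T\ell_t(\tilde{\bs{p}}^t)-\inf_{\bs{p}\in\Delta}\sum_{t=1}^T\ell_t(\bs{p}).
\end{equation}

\begin{assumption}[Feedback model]\label{asp}
There is a constant $G>0$ with $0\le\pi_t(i)\le G$ for all $t\in[T]$ and $i\in[N]$. The feedback of a round is fixed before its sample is drawn. That is, $\mathrm{Prob}(i\in S^t\mid\F_t)=\tilde p_i^t$, where $\F_t$ is generated by $\pi_1,\dots,\pi_t$ and $S^1,\dots,S^{t-1}$.
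\end{assumption}

The feedback may be random and may depend on earlier samples in any way, as it does in FL. The best fixed probability is then random too, and the infimum stays inside the expectation below.

\subsection{Upper Bound of Expected Regret}

\begin{theorem}[Expected static regret of K-Vib]\label{thm:main}
Let $TK\ge N$, $\theta=\big(\frac{N}{TK}\big)^{1/3}$ and $\gamma=G^2\frac{N}{K\theta}$. Under Assumption~\ref{asp}, Algorithm~\ref{alg:kvib} satisfies
\begin{equation}\label{eq:main}
\E[\Reg]\ \le\ 14\,(NG)^2\,\frac{N^{1/3}T^{2/3}}{K^{4/3}}.
\end{equation}
\end{theorem}

\begin{proofsketch}
Put $a_t(i)=\sqrt{\gamma+\omega_t(i)}$ and $b(i)=\sqrt{\sum_t\pi_t^2(i)}$, and apply \eqref{eq:tangent} to each step of the path $\bs{a}_0,\bs{a}_1,\dots,\bs{a}_T,\bs{b}$. For each client, the first $T$ steps leave a sum of squared increments, and the last step leaves a martingale divided by $a_T(i)$. Both are controlled through $\sum_t y_t(i)/a_{t-1}^3(i)\le3/\sqrt\gamma$. Appendix~\ref{app:main} gives the full proof.
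\end{proofsketch}

\paragraph{Interpretation of Theorem~\ref{thm:main}}
This is Theorem 5.2 of \citet{zeng2025} with the same parameters and the same range of $N$, $K$ and $T$. It has no logarithmic factors and does not need their Assumption 5.1 on the convergence of the feedback. The order is exact for this sampler: repeating Example~\ref{ex:scale} in every round gives regret at least the right side of \eqref{eq:main} with $1/8$ in place of $14$.

\section{Discussion \& Conclusion}

\textbf{Extension \& Limitation.}
Assumption~\ref{asp} concerns only the marginal inclusion probabilities. It covers the independent sampling used by K-Vib, and also designs with a fixed sample size. In particular, $K=1$ with a single draw per round gives Theorem 8 of \citet{borsos2018} without its logarithmic factors. As in the earlier work, the tuning uses $G$ and $T$. Our lower bound concerns K-Vib with these parameters and is not a minimax bound. We do not revisit the separate results of \citet{zeng2025} on \textsc{FedAvg} convergence and on the gap between static and dynamic regret.

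In summary, the K-Vib guarantee follows from the convexity of the optimal cost in square-root coordinates. The same tangent inequality accounts for learning over time and for the estimation error at the end, and it holds whether or not some clients are saturated.

\appendix

\section{Related Work}

\textbf{Online Variance Reduction.}
\citet{namkoong2017} and \citet{salehi2017} posed importance sampling as a bandit problem. Apart from \citet{zeng2025}, the work closest to ours is \citet{borsos2018}, the source of the regularizer and of its combination with importance weighting and mixing. They also exploit the fact that the variance of the estimates is controlled by the sampler's own performance, which they do by relating it to the regret. \citet{elhanchi2020} bound the dynamic regret of a different sampler, assuming smooth losses and decreasing step sizes.

\textbf{Client Sampling in FL.}
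The optimal probabilities under a budget appear in \citet{horvath2019} and \citet{chen2022}. \citet{zhao2025} learn probabilities for sampling with replacement by mirror descent. The K-Vib sampler, its parameters and its rate are due to \citet{zeng2025}.

\textbf{Proof Techniques.}
The ingredients of our proof are classical, and our contribution is the way they are combined. For integer $K$, $\Phi$ is the squared $K$-support norm of \citet{argyriou2012} in the variational form of \citet{mcdonald2014}, and \eqref{eq:tangent} is its subgradient inequality. Telescoping an optimal value is the potential method of online learning \citep{cesa2006,abernethy2014}. Our integral comparison plays the role of Lemma 13 of \citet{borsos2018}. Recursions for a squared martingale divided by an increasing process are familiar from stochastic regression \citep{lai1982} and linear bandits \citep{dani2008}.

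\section{Tangent Inequality: Proof of Lemma~\ref{lem:tangent}}\label{app:lemma}

\begin{proof}
The continuous function $c\mapsto\sum_i\min\{1,a_i/c\}$ equals $N$ for small $c>0$ and is at most $K$ at $c=\frac1K\sum_ja_j$. Hence it equals $K$ at some $0<c\le\frac1K\sum_ja_j$. Put $u_i=\max\{a_i,c\}$ and $p_i=a_i/u_i$. Then $\bs{p}\in\Delta$ and \eqref{eq:slope} holds.

Let $\bs{r}\in\Delta$. For each $i$, either $u_i=c$ or $p_i=1$, so $(u_i^2-c^2)(r_i-p_i)\le0$. Since $\sum_ir_i=\sum_ip_i$, summing gives $\sum_iu_i^2r_i\le\sum_iu_i^2p_i=\sum_iu_ia_i$. By the AM--GM inequality,
\[
\sum_i\frac{b_i^2}{r_i}\ \ge\ \sum_i(2u_ib_i-u_i^2r_i)\ \ge\ \sum_i(2u_ib_i-u_ia_i)\ =\ \sum_i\frac{a_i^2}{p_i}+2\sum_i\frac{a_i}{p_i}(b_i-a_i).
\]
Taking $\bs{b}=\bs{a}$ shows that $\bs{p}$ attains $\Phi(\bs{a})$, and it is the only minimizer by strict convexity. For general $\bs{b}$, the infimum over $\bs{r}$ gives \eqref{eq:tangent}.
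\end{proof}

\section{Expected Regret: Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Dividing the feedback by $G$ and $\gamma$ by $G^2$ leaves the probabilities unchanged, so assume $G=1$. With $m:=N/K\ge1$, the parameters satisfy
\[
\gamma=m/\theta=\theta^2T\le T,\qquad \theta mT=\gamma^2,\qquad m^2T=\gamma^3,
\]
and the claim reads $\E[\Reg]\le14N\gamma^2$. Since $\tilde p_i^t\ge\theta/m$, Assumption~\ref{asp} gives
\begin{equation}\label{eq:y}
0\le y_t(i)\le1/\tilde p_i^t\le\gamma,\qquad \E[y_t(i)\mid\F_t]=\pi_t^2(i).
\end{equation}
Let $a_t(i):=\sqrt{\gamma+\omega_t(i)}$, which is nondecreasing in $t$, and let $b(i):=\sqrt{\sum_{t=1}^T\pi_t^2(i)}$. The best fixed cost is $\Phi(\bs{b})$, and $\bs{p}^t$ attains $\Phi(\bs{a}_{t-1})$. Define $\bs{p}^{T+1}$ in the same way.

\medskip\noindent\textbf{Decomposition.}
We have $y_t(i)=2a_{t-1}(i)\,(a_t(i)-a_{t-1}(i))+(a_t(i)-a_{t-1}(i))^2$. So \eqref{eq:tangent}, applied from $\bs{a}_{t-1}$ to $\bs{a}_t$, gives
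\[
\sum_i\frac{y_t(i)}{p_i^t}\le\Phi(\bs{a}_t)-\Phi(\bs{a}_{t-1})+\sum_i\frac{(a_t(i)-a_{t-1}(i))^2}{p_i^t}.
\]
Sum over $t$, use $\Phi(\bs{a}_0)\ge0$, and apply \eqref{eq:tangent} once more, from $\bs{a}_T$ to $\bs{b}$:
\begin{equation}\label{eq:dec}
\sum_{t=1}^T\sum_i\frac{y_t(i)}{p_i^t}-\Phi(\bs{b})\ \le\ \sum_i\Bigg[\underbrace{\sum_{t=1}^T\frac{(a_t(i)-a_{t-1}(i))^2}{p_i^t}}_{A_i}+\underbrace{\frac{2a_T(i)}{p_i^{T+1}}\big(a_T(i)-b(i)\big)}_{B_i}\Bigg].
\end{equation}

\medskip\noindent\textbf{A common bound.}
Fix a client $i$ and drop it from the notation. Set
\[
h:=m\max\Big\{a_T,\ \frac1N\sum_{j=1}^Na_T(j)\Big\},\qquad J:=h\sum_{t=1}^T\frac{y_t}{a_{t-1}^3}.
\]
By \eqref{eq:slope}, $p^t\ge a_{t-1}/h$. Also $1/m\ge a_{t-1}/h$, and $\tilde p^t$ is a convex combination of $p^t$ and $1/m$. Thus, on every sample path,
\begin{equation}\label{eq:h}
1/p^t\le h/a_{t-1}\quad(t\le T+1),\qquad 1/\tilde p^t\le h/a_{t-1}\quad(t\le T).
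\end{equation}
By \eqref{eq:y}, $\E[a_T^2(j)]\le\gamma+T\le2T$ for every $j$. Both entries of the maximum defining $h$ therefore have second moment at most $2T$, so
\begin{equation}\label{eq:h2}
\E[h^2]\le4m^2T=4\gamma^3.
\end{equation}
The interval $[\omega_{t-1},\omega_t]$ has length $y_t\le\gamma$, so each of its points $s$ satisfies $\max\{\gamma,s\}\le\gamma+\omega_{t-1}=a_{t-1}^2$. Hence
\begin{equation}\label{eq:J}
J\le h\int_0^\infty\frac{ds}{\max\{\gamma,s\}^{3/2}}=\frac{3h}{\sqrt\gamma},\qquad\text{and \eqref{eq:h2} gives}\quad\E[J]\le6\gamma.
\end{equation}

\medskip\noindent\textbf{Bounding $A$.}
We have $(a_t-a_{t-1})^2=y_t^2/(a_t+a_{t-1})^2\le\gamma y_t/(4a_{t-1}^2)$. By \eqref{eq:h}, $A\le\gamma J/4$, so $\E[A]\le\frac32\gamma^2$.

\medskip\noindent\textbf{Bounding $B$.}
Let $M_t:=\gamma+\sum_{s\le t}(y_s-\pi_s^2)$. Then $M_T=a_T^2-b^2$, so $|a_T-b|\le|M_T|/a_T$, and \eqref{eq:h} gives $B\le2h|M_T|/a_T$. Both $M_{t-1}$ and $a_{t-1}$ are $\F_t$-measurable. Given $\F_t$, the increment $y_t-\pi_t^2$ has mean zero and variance at most $\E[y_t^2\mid\F_t]$. Therefore
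\[
\E\Big[\frac{M_t^2}{a_t^2}\Big]\le\E\Big[\frac{M_t^2}{a_{t-1}^2}\Big]\le\E\Big[\frac{M_{t-1}^2}{a_{t-1}^2}\Big]+\E\Big[\frac{y_t^2}{a_{t-1}^2}\Big].
\]
By \eqref{eq:y} and \eqref{eq:h}, $y_t\le h/a_{t-1}$, so $\sum_ty_t^2/a_{t-1}^2\le J$. Starting from $M_0^2/a_0^2=\gamma$, we get $\E[M_T^2/a_T^2]\le\gamma+\E[J]\le7\gamma$. Cauchy--Schwarz and \eqref{eq:h2} now give $\E[B]\le2\sqrt{4\gamma^3\cdot7\gamma}=4\sqrt7\,\gamma^2$.

\medskip\noindent\textbf{Summary.}
The uniform probability costs at most $mN$ per round, so convexity gives $\ell_t(\tilde{\bs{p}}^t)\le\ell_t(\bs{p}^t)+\theta mN$. Mixing thus adds at most $\theta mNT=N\gamma^2$ in total. Since $\bs{p}^t$ is $\F_t$-measurable, \eqref{eq:y} gives $\E[\ell_t(\bs{p}^t)]=\E[\sum_iy_t(i)/p_i^t]$. Taking expectations in \eqref{eq:dec}, we conclude that
\[
\E[\Reg]\ \le\ N\gamma^2+\sum_i\E[A_i+B_i]\ \le\ \Big(1+\frac32+4\sqrt7\Big)N\gamma^2\ \le\ 14N\gamma^2.\qedhere
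\]
\end{proof}

\section{Further Discussion: An Explicit Probability Floor}

The closed form in Lemma 5.1 of \citet{zeng2025} contains a floor $p_{\min}$. Their Appendix D.2 describes it as a device of the analysis, and Algorithm~\ref{alg:kvib} accordingly omits it. Our proof also applies if a fixed floor $0<p_{\min}\le K/(2N)$ is imposed in line 3. We again take $G=1$.

Define $\Phi$ over $\Delta'=\{\bs{r}\in\Delta: r_i\ge p_{\min}\text{ for all }i\}$. In Appendix~\ref{app:lemma}, take $p_i=\max\{p_{\min},\min\{1,a_i/c\}\}$ with $c$ chosen so that $\sum_ip_i=K$, and put $u_i=a_i/p_i\le\max\{a_i,c\}$. Now $u_i>c$ forces $p_i=1$ and $u_i<c$ forces $p_i=p_{\min}$. So $(u_i^2-c^2)(r_i-p_i)\le0$ on $\Delta'$, and \eqref{eq:tangent} follows as before.

From $K\le Np_{\min}+\sum_ja_j/c$ we get $c\le\frac2K\sum_ja_j$. Appendix~\ref{app:main} then applies with $2h$ in place of $h$, and bounds the expected regret against $\Delta'$ by $(1+3+8\sqrt{13})N\gamma^2\le33N\gamma^2$. Finally, mixing any $\bs{r}\in\Delta$ with the uniform probability at weight $mp_{\min}$ gives a point of $\Delta'$ and raises the total cost by at most $p_{\min}m^2NT$. Hence
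\[
\E[\Reg]\le33N\gamma^2+p_{\min}m^2NT,
\]
which is at most $34N\gamma^2$ when $p_{\min}\le\theta K/N$.

\end{document}
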